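# Finite sample propagation of errors in projection pursuit regression: a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the errors of the early steps of projection pursuit regression are passed on to the later ones when the number $M$ of steps grows with the sample size $n$. The answer is governed by the largest ratio $\mathfrak a$ between the Gram matrix and the information matrix of the successive single index fits. The error of the sieve procedure grows at most like $\sqrt M$ if $\mathfrak a<2$ and at most like $M$ if $\mathfrak a=2$, so that polynomially many steps can be estimated. For every $\mathfrak a>2$ the error of any estimator can grow exponentially, already for polynomial regression functions and the uniform design on a disc. In the worst case over designs, the number of steps that can be estimated is then $(1+o(1))\log n/(2\log(\mathfrak a-1))$. The lower bounds rest on explicit trajectories of the procedure that travel around the circle of directions.

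*AMS 2000 Subject Classification:* Primary 62G08. Secondary 62C20, 62J02, 41A46.

## 1 Following the interesting directions beyond the first one

Consider i.i.d. observations
$$Y_i=g(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with bounded regressors $X_i\in\mathbb R^p$ and centered errors independent of them. For functions, $\|\cdot\|$ denotes the norm of $L^2(\mathbb P^X)$. The procedure of Friedman and Stuetzle [5] repeatedly subtracts the best single index approximation. Its population version starts from $g_0=g$ and sets
$$f_l=\operatorname*{argmin}_{f(x)=\varphi(x^\top\theta)}\|g_l-f\|,\qquad g_{l+1}=g_l-f_l,\qquad S_M=S_M(g)=\sum_{l<M}f_l .$$
Jones [8] proved that $S_M\to g$, and Hall [6] showed that the first direction can be estimated at the root-$n$ rate.

To estimate $S_M$ we fix basis functions $(e_k)$ and write $h_\upsilon(x)=\sum_{k\le m}\eta_ke_k(x^\top\theta)$. Here $\upsilon=(\theta,\eta)$, with $\theta$ in spherical coordinates, ranges over the product $\Upsilon\subset\mathbb R^{p^*}$ of a closed box and a centered closed ball. Using the same sample in every step, define
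$$\tilde\upsilon_l\in\operatorname*{argmin}_{\upsilon\in\Upsilon}\sum_{i=1}^n\big(Y_i-\tilde S_l(X_i)-h_\upsilon(X_i)\big)^2,\qquad \tilde S_M=\sum_{l<M}h_{\tilde\upsilon_l}.\tag{1.1}$$

Andresen [1] analyses this estimator with a wavelet basis. His Proposition 2.5 lets $M$ grow and states an error bound that is linear in $M$. Its proof separates the part $\mathcal L_\tau$ of the criterion that carries the error inherited from earlier steps. It controls the increments of $\nabla\mathcal L_\tau$, but leaves out the value of $\nabla\mathcal L_\tau$ at the target, which is of first order in that error. This leads to our question: *when is the inherited error harmless, and how many steps can be estimated when it is not?*

The work we know of does not decide this. Risk bounds for greedy estimators, as in Barron et al. [2], compare the fit with $g$ and not with $S_M$. Temlyakov [14] bounds the residual under noise, and shows by a near tie that the output of the pure greedy algorithm can jump. Our assumptions exclude near ties. Davis, Mallat and Avellaneda [3] found chaotic behavior in matching pursuit. It concerns the renormalized residual and does not imply that absolute errors grow. For matrix deflation, Liao et al. [9] and Vandchali et al. [15] give upper bounds that grow at least exponentially in the number of steps. Mu, Hsu and Goldfarb [11] show that errors do not accumulate for nearly orthogonally decomposable tensors.

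We give a criterion that rules out exponential growth without any orthogonality. We then prove that both its threshold and the growth rate above the threshold are optimal among all estimators.

**Remark 1.1.** Our target is the fit $S_M$, which matters when the ridge terms are to be interpreted. The lower bounds do not say that $g$ is hard to predict.

## 2 Main results

### 2.1 Assumptions

As in [1], let $\upsilon_l^*$ minimize $\|g_l-h_\upsilon\|$ over $\Upsilon$. Put $r_l=g_l-h_{\upsilon_l^*}$, $J_l=\nabla h_{\upsilon_l^*}$ and
$$d_l^2=\mathbb E[J_lJ_l^\top],\qquad \mathcal D_l^2=d_l^2-\mathbb E[r_l\nabla^2h_{\upsilon_l^*}],$$
where derivatives are taken in $\upsilon$. Thus $n\mathcal D_l^2$ is the information matrix of step $l$. The following conditions form the list $(\mathcal A)$. They are required for all $l<M$, and one number $Q\ge2$ bounds all constants in them.

**(Cond$_h$)** $M$, $p^*$ and $\operatorname{diam}\Upsilon$ are at most $Q$. So are $|h_\upsilon(x)|$ and the norms of its first three derivatives, for all $\upsilon\in\Upsilon$ and all $x$ in the support of $X$.

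**(Cond$_\varepsilon$)** For some $\mathtt v\in[1,Q]$ we have $\mathbb E e^{|\varepsilon|/\mathtt v}\le2$ and $\|r_l\|_\infty\le\mathtt v$.

**(salience)** $\Upsilon$ contains the ball of radius $1/Q$ around $\upsilon_l^*$, we have $d_l^2\ge Q^{-1}I$, and
$$\|g_l-h_\upsilon\|^2-\|r_l\|^2\ge Q^{-1}\|\upsilon-\upsilon_l^*\|^2\qquad\text{for all }\upsilon\in\Upsilon .$$

**Remark 2.1.** For the $C^3$ wavelets of [1] the derivatives in (Cond$_h$) are polynomial in $m$. The condition (salience) plays the role of the conditions (model bias) and $(\mathcal L\mathtt r)$ there. Its constant cannot stay fixed as $M$ grows, because $\sum_l\|f_l\|^2\le\|g\|^2$. One should think of $Q$ as a power of $mM$.

### 2.2 Some important objects

The decisive quantity is a number $\mathfrak a\in[1,Q]$ with
$$d_l^2\le\mathfrak a\,\mathcal D_l^2\qquad\text{for all }l<M.\tag{2.1}$$
It is an analogue of the identifiability constant of Spokoiny [13]. Under $(\mathcal A)$ such a number exists after replacing $Q$ by $Q^3$. A correctly specified step has ratio one.

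Define the sieve bias, the accuracy of a single step and the growth factor by
$$\beta=\max_{l\le M}\Big\|S_l-\sum_{j<l}h_{\upsilon_j^*}\Big\|_\infty,\qquad \epsilon_n=\mathtt v\sqrt{\frac{p^*+\log M+\mathtt x}{n}}+\beta,\qquad\Lambda=\max\{1,\mathfrak a-1\}.$$

### 2.3 Performance of the sieve procedure

**Proposition 2.1.** *There is an absolute constant $\mathtt C$ with the following property. Assume $(\mathcal A)$, (2.1), $1\le\mathtt x\le Q$ and $Q^{\mathtt C}\Lambda^M\epsilon_n\le1$. Then with probability at least $1-e^{-\mathtt x}$*
$$\|\tilde S_M-S_M\|\le\mathtt C\,\epsilon_n\,\mathfrak a\sum_{l<M}\Lambda^l ,$$
*and $\|\tilde\upsilon_l-\upsilon_l^*\|\le\mathtt CQ^5\Lambda^l\epsilon_n$ for all $l<M$. If $\mathfrak a<2$, then on the same event*
$$\|\tilde S_M-S_M\|\le\mathtt C\,\epsilon_n\sqrt{\frac{\mathfrak aM}{2-\mathfrak a}} .$$

**Remark 2.2.** For $\mathfrak a<2$ the leading stochastic term is $\sqrt{Mp^*/n}$, as counting parameters would suggest. We have not optimized the power of $Q$ in the hypothesis.

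### 2.4 Lower bounds

Let $p=2$, let the errors be standard normal, and let $X$ have a density proportional to $(1-\|x\|^2)^\mu$ on the unit disc, with $\mu\in\mathbb N_0$.

**Proposition 2.2.** *Let $\mathfrak a>2$ and $\alpha\in\mathbb N$. Consider either of the cases*

1. *$\mu=0$ and $\lambda=1+c_*(\mathfrak a-2)$, where $c_*>0$ is an absolute constant;*
2. *$1<\lambda<\mathfrak a-1$ and $\mu\ge\mu_0(\lambda,\mathfrak a)$.*

*There are $c,C>0$, depending only on $\mathfrak a,\alpha,\lambda,\mu$, such that for all $M\ge C$ and all $n$ there are a sieve, a number $a\ge M^{-C}$ and two polynomials $g^0,g^1$ with the following properties.*

*Both polynomials satisfy $(\mathcal A)$ and (2.1) with $Q=M^C$ and $\beta=0$. For $l<M$ their steps satisfy $a/2\le\|f_l\|\le2a$, and all derivatives of $g_l$ and $f_l$ up to order $\alpha$ are bounded by one. Every estimator $\hat S$ satisfies*
$$\max_{i=0,1}\ \mathbb P_{g^i}\Big(\|\hat S-S_M(g^i)\|\ge c\min\big\{a,\ \lambda^M/\sqrt n\big\}\Big)\ge\frac14 .$$

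**Remark 2.3.** Take the uniform design and let $M$ be a large multiple of $\log n$. All regularity constants are then powers of $\log n$, and yet no estimator is more accurate than a negative power of $\log n$. A bound of the form stated in Proposition 2.5 of [1], with a constant polynomial in the regularity constants, therefore needs a further hypothesis such as $\mathfrak a\le2$.

We call $M=M_n$ steps *estimable* if some estimators, which may depend on the design and the sieve, satisfy
$$\|\hat S-S_M\|\big/\min_{l<M}\|f_l\|\to0$$
in probability, uniformly over all models with $(\mathcal A)$, (2.1), $\beta=0$ and standard normal errors.

**Corollary 2.3.** *(a) If $\mathfrak a\le2$ and $Q=n^{c}$ with a small absolute $c>0$, then any $M\le Q$ steps are estimable.*

*(b) Let $\mathfrak a>2$ be fixed and $\log\log n\ll\log Q\ll\log n$. Then $\lfloor t\log n\rfloor$ steps are estimable for $t<t^*$ and are not estimable for $t>t^*$, where*
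$$t^*=\frac1{2\log(\mathfrak a-1)} .$$

**Remark 2.4.** Part (a) is not vacuous. Lemma 5.2 with $\kappa=1$ and Step 4 of Section 6.1 give models with $\mathfrak a=1$ and $Q=M^C$ for every large $M$. For the uniform design alone we obtain the threshold $2$ and the order $\log n$, but not the exact constant.

## 3 Technical peculiarities

### 3.1 Choice of basis

For the designs of Section 2.4 a polynomial basis makes the procedure explicit. Since $S_M$ does not depend on the basis, the lower bounds also apply to wavelet estimators.

Let $U_k$ be the Gegenbauer polynomial $C_k^{\mu+1}$, normalized so that $E_{k,\phi}(x)=U_k(x_1\cos\phi+x_2\sin\phi)$ has norm one. Let $\mathcal V_k$ be the space of polynomials of degree $k$ that are orthogonal to all polynomials of lower degree. We use the following classical facts; see [10] for $\mu=0$ and [4] in general. The functions $E_{k,\phi}$, $\phi\in\mathbb R$, span $\mathcal V_k$, and $\langle E_{k,\phi},E_{k,\phi'}\rangle=K_k(\phi-\phi')$ with
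$$K_k(\phi)=\frac{C_k^{\mu+1}(\cos\phi)}{C_k^{\mu+1}(1)}=\sum_{j\in\{-k,-k+2,\dots,k\}}w_{k,j}e^{\mathrm ij\phi},\qquad w_{k,k-2i}\propto\binom{i+\mu}{\mu}\binom{k-i+\mu}{\mu}.$$

We call $\hat q(\phi)=\langle q,E_{k,\phi}\rangle$ the *profile* of $q\in\mathcal V_k$. For even $k\ge2$, the map $q\mapsto\hat q$ is a bijection onto the space $\mathcal T_k$ of real $\pi$-periodic trigonometric polynomials of degree at most $k$. If $\hat q$ has coefficients $c_j$, then $\|q\|^2=\sum|c_j|^2/w_{k,j}$. Hence
$$\|\hat q\|_\infty\le\|q\|\le k^{C}\|\hat q\|_\infty.\tag{3.1}$$
We often use Bernstein's inequality $\|P'\|_\infty\le k\|P\|_\infty$ on $\mathcal T_k$.

Take $e_k=U_k$ and $g=\sum_{k\le m}q_k$ with $q_k\in\mathcal V_k$. With the *index* $\mathcal I(\phi)=\sum_k\hat q_k(\phi)^2$ we have
$$\|g-h_{(\phi,\eta)}\|^2=\|g\|^2-\mathcal I(\phi)+\sum_k(\eta_k-\hat q_k(\phi))^2.\tag{3.2}$$
A step therefore maximizes $\mathcal I$ and replaces each $\hat q_k$ by $\hat q_k-\hat q_k(\phi)K_k(\cdot-\phi)$. There is no sieve bias. With $\tau_k^2=-K_k''(0)$, the two matrices are
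$$d^2=\begin{pmatrix}\sum_k\eta_k^2\tau_k^2&0\\0&I\end{pmatrix},\qquad\mathcal D^2=\begin{pmatrix}-\sum_k\eta_k\hat q_k''&-(\hat q_k')_k^\top\\-(\hat q_k')_k&I\end{pmatrix}.\tag{3.3}$$

Finally, $kw_{k,j}/2$ is a polynomial in $\xi=j/k$. As $k\to\infty$ it converges coefficientwise to the probability density $\nu(\xi)\propto(1-\xi^2)^\mu$ on $[-1,1]$. Thus $K_k(s/k)$ converges with all derivatives, locally uniformly, to $K(s)=\int\cos(s\xi)\nu(\xi)\,d\xi$, and $\tau_k/k\to\tau=(2\mu+3)^{-1/2}$.

### 3.2 Exact trajectories

Since perturbations will grow exponentially, an approximate trajectory is not enough. The next lemma lets us remove small defects.

**Lemma 3.1.** *There are absolute constants $L_0,C$ with the following property. Let $k$ be even, $k\delta\ge L_0$, $M\delta\le\pi/2$ and $|y_{l,i}|\le1$. Then some $\Pi\in\mathcal T_k$ with $\|\Pi\|_\infty\le C$ satisfies $\Pi^{(i)}(l\delta)=k^iy_{l,i}$ for $0\le l<M$ and $i=0,1,2$.*

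*Proof.* Choose real Schwartz functions $\varphi_0,\varphi_1,\varphi_2$ with spectrum in $[-1,1]$ and $\varphi_i^{(i')}(0)=1_{\{i=i'\}}$ for $i'\le2$. By Poisson summation, the functions $\sum_{j\in\mathbb Z}\varphi_i(k(\phi-l\delta+j\pi))$ lie in $\mathcal T_k$. Their normalized interpolation matrix differs from the identity by $O(L_0^{-2})$ in the maximum row sum norm. For large $L_0$ there is thus a solution with coefficients bounded by $2$. The decay of the $\varphi_i$ bounds its supremum. ∎

## 4 General results on the propagation of errors

### 4.1 The linear recursion

To first order, a step acts on the inherited error as a relaxed projection, with relaxation parameter at most $\mathfrak a$. The next lemma is the energy argument behind the range $(0,2)$ in the theory of over-relaxation [12].

**Lemma 4.1.** *Let $W$ be an isometry from $\mathbb R^{p^*}$ into a Hilbert space, and let $H\ge\mathfrak a^{-1}I$ be symmetric. If $Hu=W^*v+\xi$ and $v'=v-Wu$, then $\|v'\|\le\Lambda\|v\|+\mathfrak a\|\xi\|$. If $\mathfrak a<2$, then also*
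$$\|v'\|^2\le\|v\|^2+\frac{\mathfrak a}{2-\mathfrak a}\|\xi\|^2 .$$

*Proof.* The operator $I-WH^{-1}W^*$ is self-adjoint with spectrum in $[1-\mathfrak a,1]$, which gives the first claim. For the second,
$$\|v'\|^2-\|v\|^2=\|u\|^2-2u^\top(Hu-\xi)\le-(2/\mathfrak a-1)\|u\|^2+2\|u\|\|\xi\| .$$
Now maximize over $\|u\|$. ∎

### 4.2 Chains

An expanding direction in each step does not by itself produce growth, because the next step may act on different directions. We therefore look for trajectories whose steps are rotated copies of each other.

A *chain* consists, for every large $M$, of even integers $k\ne k'$ of order $M^2$, numbers $\delta>0$ and $\rho\in\mathbb R$ with $|\rho|^M\to1$, and a polynomial $g\in\mathcal V_k\oplus\mathcal V_{k'}$. Let $P_l\in\mathcal T_k$ and $Z\in\mathcal T_{k'}$ be the profiles of
$$g_l=g-\sum_{j<l}\rho^jE_{k,j\delta}.$$
For $0\le l<M$ we require the following, with constants $\chi,b,c,L,L'$ independent of $M$.

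**(C1)** At $\phi=l\delta$ we have $P_l=\rho^l$, $P_l'=0$, $P_l''=-\rho^l\tau_k^2\chi_M$, $Z=0$ and $Z'=\rho^l\tau_kb$, where $\chi_M\to\chi>b^2$.

**(C2)** $\rho^{2l}-P_l(\phi)^2-Z(\phi)^2\ge c\min\{1,k^2(\phi-l\delta)^2\}$ for $|\phi-l\delta|\le\pi/2$, where $c>0$.

**(C3)** $k\delta\to L>0$, $k'\delta\to L'$, and $bK(jL')=0$ for all $j\ge1$.

By (C1) and (C2), the $g_l$ are the projection pursuit residuals of $g$. For $|z|<1$ put
$$a_i(z)=\sum_{j\ge1}z^jK^{(i)}(jL),\qquad F(z)=\frac1{\tau^2}\Big(a_2(z)-\frac{a_1(z)^2}{1+a_0(z)}\Big).$$
The denominator $1+a_0(z)=\int(1-ze^{\mathrm iL\xi})^{-1}\nu(\xi)\,d\xi$ has real part at least $1/2$.

**Theorem 4.2.** *Let a chain be given, and let $\kappa$ be the smallest eigenvalue of $\left(\begin{smallmatrix}\chi&-b\\-b&1\end{smallmatrix}\right)$. Suppose that $\mathfrak a>1/\kappa$ and that $F(z_0)=\chi-b^2$ for some $|z_0|<1/\lambda<1$. Then the conclusion of Proposition 2.2 holds.*

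## 5 Application of the general results

### 5.1 Proof of Proposition 2.1

Write $\mathbb E_n$ for the sample mean, and $O_Q(t)$ for a quantity bounded by $t$ times an absolute power of $Q$. Note that $n^{-1/2}\le\epsilon_n$. With probability at least $1-e^{-\mathtt x}$ we have $\mathbb E_n|\varepsilon|=O_Q(1)$ and, for all $j,l<M$,
$$\sup_{\upsilon}\big|(\mathbb E_n-\mathbb E)\{2\varepsilon(g_l-h_\upsilon)+(g_l-h_\upsilon)^2\}\big|=O_Q(n^{-1/4}),\tag{5.1}$$
$$\|(\mathbb E_n-\mathbb E)J_lJ_j^\top\|+\|(\mathbb E_n-\mathbb E)(\varepsilon+r_l)\nabla^2h_{\upsilon_l^*}\|=O_Q(n^{-1/2}),\tag{5.2}$$
$$\|d_l^{-1}\mathbb E_n(\varepsilon+r_l)J_l\|\le C\epsilon_n.\tag{5.3}$$
These follow from the Bernstein bound for subexponential sums and a union bound. For (5.1) use a $1/n$-net of $\Upsilon$ and the Lipschitz bound in (Cond$_h$). For (5.2) argue entrywise.

For (5.3), the summands are centered because $\upsilon_l^*$ is an interior minimizer. For a unit vector $\gamma$, the variable $\gamma^\top d_l^{-1}J_l$ has second moment one and is bounded by $Q^{3/2}$. A $1/2$-net of the sphere gives the bound $C\mathtt v(\sqrt{t/n}+Q^{3/2}t/n)$ with $t=p^*+\log M+\mathtt x$. The first term dominates under our hypothesis.

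We work on this event. Put
$$\Delta_l=\tilde\upsilon_l-\upsilon_l^*,\qquad\Sigma_l=\sum_{j\le l}\|\Delta_j\|,\qquad v_l=-\sum_{j<l}J_j^\top\Delta_j,\qquad\mathsf b_l=S_l-\sum_{j<l}h_{\upsilon_j^*}.$$
The response in step $l$ is $\varepsilon+g_l+(S_l-\tilde S_l)$. We have $\|S_l-\tilde S_l\|_\infty\le\beta+Q\Sigma_{l-1}$ and, uniformly in $x$,
$$S_l-\tilde S_l=\mathsf b_l+v_l+O_Q(\Sigma_{l-1}^2).\tag{5.4}$$
Compare the criterion (1.1) at $\tilde\upsilon_l$ and $\upsilon_l^*$. By (5.1) and (salience),
$$\|\Delta_l\|^2=O_Q(n^{-1/4}+\beta+\Sigma_{l-1}).\tag{5.5}$$

If $\tilde\upsilon_l$ is interior, we expand its first order condition around $\upsilon_l^*$ and use (5.2) and (5.4). This yields
$$\mathcal D_l^2\Delta_l=\mathbb E[J_lv_l]+d_l(\xi_l+\zeta_l),\qquad\|\zeta_l\|=O_Q\big((\epsilon_n+\Sigma_l)\Sigma_l\big),\tag{5.6}$$
where $\xi_l=d_l^{-1}\mathbb E_n(\varepsilon+r_l+\mathsf b_l)J_l$. By (5.2), (5.3) and the Cauchy–Schwarz inequality, $\|\xi_l\|\le C_0\epsilon_n$ with an absolute $C_0$. Equation (5.6) is the recursion of Lemma 4.1 with
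$$u=d_l\Delta_l,\qquad Wu=J_l^\top d_l^{-1}u,\qquad H=d_l^{-1}\mathcal D_l^2d_l^{-1},\qquad v=v_l,\qquad v'=v_{l+1}.$$

We prove by induction that $\tilde\upsilon_l$ is interior and
$$\|\zeta_l\|\le C_0\Lambda^l\epsilon_n/M,\qquad\|\Delta_l\|\le C_0Q^5\Lambda^l\epsilon_n.\tag{5.7}$$
Suppose this holds before step $l$. Then $\Sigma_{l-1}=O_Q(\Lambda^l\epsilon_n)$, and Lemma 4.1 gives
$$\|v_l\|\le\mathfrak aC_0\epsilon_n\sum_{j<l}\Lambda^{l-1-j}(1+\Lambda^j/M)\le2\mathfrak aC_0\epsilon_n\sum_{j<l}\Lambda^j.\tag{5.8}$$
For large $\mathtt C$, (5.5) makes $\Sigma_l$ smaller than any prescribed absolute power of $1/Q$. So $\tilde\upsilon_l$ is interior, and the remainder in (5.6) can be absorbed to give $\Sigma_l=O_Q(\Lambda^l\epsilon_n)$. Hence $\|\zeta_l\|=O_Q(\Lambda^{2l}\epsilon_n^2)$, with an exponent of $Q$ that does not depend on $l$. This proves the first bound in (5.7) for large $\mathtt C$. The second follows from (5.8) and
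$$\|\Delta_l\|\le Q^{1/2}\mathfrak a\,(\|v_l\|+\|\xi_l+\zeta_l\|).$$

Now (5.4) and (5.8) with $l=M$ give the first claim, since $O_Q(\Sigma_{M-1}^2)\le\Lambda^{M-1}\epsilon_n$. If $\mathfrak a<2$, then $\|\xi_l+\zeta_l\|\le2C_0\epsilon_n$ for all $l$. Summing the second inequality of Lemma 4.1 gives the last claim. ∎

### 5.2 Proof of Proposition 2.2

We need two chains, which are constructed in Section 6.

**Lemma 5.1.** *Let $\mu=0$ and $0<\kappa<1/2$. There is a chain with $\chi=1/2$ and $b^2=(1/2-\kappa)(1-\kappa)$. The equation $F(z)=\chi-b^2$ has a root $z_0\in(0,1)$ with $1/z_0\ge1+c(1/\kappa-2)$, where $c>0$ is absolute.*

**Lemma 5.2.** *Let $0<\kappa\le1$. For every large $\mu$ there is a chain with $\chi_M=\kappa$ and $b=0$. As $\mu\to\infty$, we have $F(z)\to-z/(1-z)$ locally uniformly in $|z|<1$.*

In both lemmas $\kappa$ is the eigenvalue that appears in Theorem 4.2. In case 1 apply that theorem with $1/\kappa=(\mathfrak a+2)/2$ and $c_*=c/4$.

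In case 2 choose $\lambda+1<1/\kappa<\mathfrak a$. By Hurwitz's theorem, for large $\mu$ the equation $F(z)=\kappa$ has a root close to $-\kappa/(1-\kappa)$. Its modulus is less than $1/\lambda$, so Theorem 4.2 applies. ∎

### 5.3 Proof of Corollary 2.3

Apply (salience) at a point $(\theta,0)$ whose direction is at distance $1/Q$ from that of $\upsilon_l^*$. This gives $\|f_l\|^2\ge Q^{-3}$. By Proposition 2.1 with $\mathtt x=Q$, the relative error is at most $Q^C\Lambda^M/\sqrt n$ whenever this quantity is small. This proves (a) and the positive part of (b).

If $t>t^*$, choose $\lambda<\mathfrak a-1$ with $t\log\lambda>1/2$ and use case 2 of Proposition 2.2. For large $n$ we have $M^C\le Q$ and $\lambda^M/\sqrt n\ge a$. ∎

## 6 Proofs

### 6.1 Proof of Theorem 4.2

All constants in this proof are independent of $M$, $l$ and $n$. Let $T$ denote one population step on $\mathcal H=\mathcal V_k\oplus\mathcal V_{k'}$.

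*Step 1: a single step near the chain.* Use the variable $s=k(\phi-l\delta)$. By (C2), (3.1) and Bernstein's inequality, the profiles of $g_l$ are bounded in $C^4$, and those of $v\in\mathcal H$ are $O(\|v\|)$ in $C^4$. The maps from $s$ to $E_{k,\phi}$ and $E_{k',\phi}$ also have bounded derivatives.

By (C2) there is thus a $c_0>0$ with the following property. For $\|v\|\le c_0$, the index of $g_l+v$ is uniformly concave on a fixed interval around $s=0$, and stays below its maximum by a fixed amount elsewhere. It has a unique maximizer $s(v)=O(\|v\|)$, around which (C2) holds with a smaller constant. The implicit function theorem bounds the first two derivatives of $s(v)$.

Differentiating the first order condition shows that the derivative of $T$ at $g_l$ is $v\mapsto v-J_l^\top\mathcal D_l^{-2}\langle J_l,v\rangle$. Let $R$ be the rotation of $\mathcal H$ with $RE_{k,\phi}=E_{k,\phi+\delta}$, and likewise for $k'$. Put
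$$W=\big(\tau_k^{-1}\partial_\phi E_{k,\phi},\ E_{k,\phi},\ E_{k',\phi}\big)\big|_{\phi=0},\qquad H=\begin{pmatrix}\chi_M&0&-b\\0&1&0\\-b&0&1\end{pmatrix}.$$
Then $W$ is an isometry, and (3.3) and (C1) give
$$T(g_l+R^lv)=g_{l+1}+R^{l+1}Bv+O(\|v\|^2),\qquad B=R^{-1}(I-WH^{-1}W^*).\tag{6.1}$$
By (3.3), the smallest eigenvalue of $d^{-1}\mathcal D^2d^{-1}$ at $g_l+v$ is $\kappa+o(1)+O(\|v\|)$. So (2.1) holds there if $c_0$ is small and $M$ is large.

*Step 2: the spectrum of $B$.* For $|z|<1$ let $N(z)=\sum_{j\ge1}z^jR^{-j}$ and $G(z)=H+W^*N(z)W$. We have
$$I-zB=(I-zR^{-1})\big(I+N(z)WH^{-1}W^*\big).$$
Hence $I-zB$ is invertible exactly when $G(z)$ is, and then
$$(I-zB)^{-1}=\big(I-N(z)WG(z)^{-1}W^*\big)(I-zR^{-1})^{-1}.\tag{6.2}$$
Put $\tilde a(z)=\sum_{j\ge1}z^jK(jL')$. By dominated convergence, locally uniformly in $|z|<1$,
$$G(z)\to\begin{pmatrix}\chi-a_2/\tau^2&a_1/\tau&-b\\-a_1/\tau&1+a_0&0\\-b&0&1+\tilde a\end{pmatrix}.$$
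Since $b\tilde a=0$, the limit has determinant $(1+a_0)(1+\tilde a)(\chi-b^2-F)$. This vanishes at $z_0$ and not at $0$. Let $1/\varrho$ be the smallest modulus of its zeros, so that $\varrho>\lambda$.

By Hurwitz's theorem, $B$ has an eigenvalue of modulus $\varrho_M\to\varrho$. For large $M$ the resolvent (6.2) is analytic and uniformly bounded on $|z|\le\varrho^{-5/4}$. Cauchy's estimate gives
$$\|B^l\|\le C\varrho^{5l/4}\le C\varrho_M^{3l/2}.$$
The real or the imaginary part $V$ of a unit eigenvector satisfies $\|B^lV\|\le\varrho_M^l$ for all $l$, and $\|B^MV\|\ge\varrho_M^M/2$.

*Step 3: the perturbed trajectory.* We follow the standard route from linear to nonlinear instability [7, Section 5.1]. Let $0<t\le c_1\varrho_M^{-M}$ and $v_l=R^{-l}(T^l(g+tV)-g_l)$. If $\|v_j\|\le2t\varrho_M^j$ for all $j<l$, then (6.1) gives
$$\|v_l-tB^lV\|\le C\sum_{j<l}\varrho_M^{3(l-1-j)/2}\,t^2\varrho_M^{2j}\le C't^2\varrho_M^{2l}.$$
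For small $c_1$ this closes the induction and keeps $\|v_l\|\le c_0$ for all $l\le M$. Since $S_M(g)=g-T^Mg$, we obtain for large $M$
$$\|S_M(g+tV)-S_M(g)\|\ge\|v_M\|-t\ge t\varrho_M^M/4.\tag{6.3}$$

*Step 4: the conditions.* Take $m=\max\{k,k'\}$ and $\Upsilon=[-\pi/2,\pi/2]\times\{\|\eta\|\le3\}$. Put
$$g^0=ag,\qquad g^1=a(g+tV),\qquad t=\min\{c_1\varrho_M^{-M},\ 1/(a\sqrt n)\}.$$
By (3.1), $\|g\|\le M^C$. By Markov's inequality, the $C^\alpha$ norm of a polynomial of degree at most $m$ is at most $M^C$ times its $L^2(\mathbb P^X)$ norm. So (Cond$_h$) holds with $Q$ a power of $M$. A sufficiently large negative power $a$ of $M$ gives the stated derivative bounds and (Cond$_\varepsilon$).

By Step 1, all steps have norm in $[a/2,2a]$, and their directions are $O(1/M)$. The quadratic bound in (salience) follows from (3.2), from (C2) in its perturbed form, and from the bound $Cak$ on the slopes of the profiles. The bound on $d_l^2$ follows from (3.3).

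*Step 5: testing.* The Kullback–Leibler divergence between the two samples is at most $na^2t^2/2\le1/2$. Their total variation distance is therefore at most $1/2$. By (6.3), the two targets are at distance at least $\frac14\min\{c_1a,\lambda^M/\sqrt n\}$. Le Cam's two point argument completes the proof. ∎

### 6.2 An auxiliary function

Integration by parts gives
$$\int_0^xt\cot t\,dt=x\log(2\sin x)+\int_0^{\pi-x}\log(2\sin t)\,dt .$$
At $x=3\pi/4$ the first term exceeds $0.8$, and the second is minus half of Catalan's constant, so the sum is positive. At $x=5\pi/6$ the sum is negative. It is strictly decreasing in between, so it has a unique zero $x\in(3\pi/4,5\pi/6)$. With this $x$ define the odd function
$$\Phi(u)=\int_0^1\frac{\sin u\xi}{\sin x\xi}\,d\xi .$$
It satisfies $\Phi(x)=1$, $\Phi'(x)=0$ and $\Phi''(x)=-1/3$. In this subsection and the next, $K(s)=\sin(s)/s$.

**Lemma 6.1.** *$|\Phi(u)|<1$ for all $u\ge0$ with $u\ne x$.*

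*Proof.* We have $\Phi(u+2x)-\Phi(u)=2K(u+x)$ and $\Phi(\infty)=\pi/(2x)$. Telescoping and summation by parts give
$$\Phi(u)=\frac\pi{2x}-2\sum_{j\ge0}K(u+x+2jx),\qquad\Big|\Phi(u)-\frac\pi{2x}\Big|\le\frac2{(u+x)\sin x}.\tag{6.4}$$
So $\Phi\ge\frac35-\frac{16}{7\pi}>-1$ on $[\pi,\infty)$. On $[0,\pi]$ the function is nonnegative and strictly concave, which settles $u<x$. It remains to show $\Phi(x+s)<1$ for $s>0$.

For $s\le\pi/2$ we use $\Phi'(x)=0$ and $\cot x\xi\ge-\sqrt3$ to get
$$1-\Phi(x+s)\ge\int_0^1y(s\xi)\,d\xi,\qquad y(t)=1-\cos t-\sqrt3\,(t-\sin t).$$
The function $y$ increases on $[0,\pi/3]$, decreases on $[\pi/3,\pi/2]$, and has $y(0)=0<y(\pi/2)$. So the integral is positive.

For $\pi/2\le s\le\pi$ we drop the range where the cotangent is negative:
$$\Phi(x+s)=K(s)+\int_0^1\sin(s\xi)\cot(x\xi)\,d\xi\le\frac1s+\frac{\pi\log2}{2x^2}\,s\le\frac1s+\frac s5<1 .$$

For $\pi\le s\le2\pi$ we have $\Phi(x+s)=\Phi(s-x)+2K(s)$. Here $K(s)\le0$ and $K(2x)<0$, while $s-x$ lies in the range already treated.

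For $s\ge2\pi$, (6.4) gives the bound $\frac\pi{2x}+\frac1{(x+\pi)\sin x}$. This is convex in $x$ and less than $0.95$ at both $3\pi/4$ and $5\pi/6$. ∎

### 6.3 Proof of Lemma 5.1

We first find an exactly self-similar trajectory whose ratio tends to $2$. A component of a second degree then flattens the maxima of the index without moving them.

*The self-similar trajectory.* Let $k=2M^2$, $\delta=\ell/k$ and $\rho=e^{-\gamma\delta}$, with $\ell\in[3\pi/2,5\pi/3]$ and $\gamma\in[1/4,1]$. Put
$$P(\phi)=\sum_{l\ge0}\rho^lK_k(\phi-l\delta).$$
The choice $P_0=P$ gives $P_l=\rho^lP(\cdot-l\delta)$. The function $\omega(w)=(1-e^{-w})^{-1}-1/w$ is analytic in $|w|<2\pi$. Summing the geometric series, we find
$$P(\phi)=\frac k{(k+1)\ell}\sum_j\frac{e^{\mathrm ij\phi}}{\gamma+\mathrm ij}+\frac1{k+1}\sum_je^{\mathrm ij\phi}\,\omega\big((\gamma+\mathrm ij)\delta\big),\tag{6.5}$$
where $j$ runs over the even integers in $[-k,k]$.

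At $\phi=s/k$ the first sum tends to $\frac\pi2\coth\frac{\pi\gamma}2+\int_0^1\xi^{-1}\sin(s\xi)\,d\xi$. The second term is a Riemann sum, with $\omega(\mathrm iy)=\frac12-\mathrm i(\frac12\cot\frac y2-\frac1y)$. Hence
$$P(s/k)\to\frac\pi{2\ell}\coth\frac{\pi\gamma}2+\frac12\int_0^1\Big(\cos s\xi+\sin s\xi\,\cot\frac{\ell\xi}2\Big)d\xi .$$
The convergence is uniform in $(\ell,\gamma)$ and locally uniform in $s\in\mathbb C$, so the derivatives converge too.

For large $k$, $P(0)-1$ is positive at $\gamma=1/4$ and negative at $\gamma=1$. By Section 6.2, $P'(0)$ is positive at $\ell=3\pi/2$ and negative at $\ell=5\pi/3$. The Poincaré–Miranda theorem yields $(\ell,\gamma)$ with $P(0)=1$ and $P'(0)=0$ exactly. For these solutions,
$$\ell\to L=2x,\qquad\coth\frac{\pi\gamma}2\to\frac L\pi,\qquad P(s/k)\to\frac{1+\Phi(x+s)}2 .$$
Since $\tau^2=1/3$, we get $\chi_M=-P''(0)/\tau_k^2\to1/2$.

For $0<\phi<\pi$, the first sum in (6.5), extended to all even $j$, equals $\pi e^{-\gamma\phi}/(1-e^{-\pi\gamma})$. By summation by parts, both its tail and the second term of (6.5) are $O(1/(k\sin\phi))$. Therefore
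$$|P(\phi)|\le\frac\pi{2\ell}\Big(1+\coth\frac{\pi\gamma}2\Big)+\frac C{k\sin\phi}\le\frac56+o(1)+\frac C{k\sin\phi}.$$
Together with Lemma 6.1 and Bernstein's inequality, this gives for $|\phi|\le\pi/2$
$$1-P(\phi)^2\ge c\min\{1,k^2\phi^2\},\qquad1-P(\phi)^2=\big(\chi_M+O(k|\phi|)\big)\tau_k^2\phi^2.\tag{6.6}$$

*The second component.* Fix a large integer $q$, and let $k'$ be an even integer nearest to $2\pi q/\delta$. Then $L'=2\pi q$, so (C3) holds. For $l<M$ we have $k'l\delta=2\pi ql+O(1/M)$ and $\rho^l=1+O(1/M)$. By Lemma 3.1 there is $\Pi\in\mathcal T_{k'}$ with $\|\Pi\|_\infty=O(1/M)$ such that
$$Z(\phi)=\frac{b\tau_k}{k'}\big(\sin k'\phi+\Pi(\phi)\big)$$
satisfies (C1). Moreover,
$$|Z(\phi)|\le(1+o(1))\,|b|\tau_k\min\{|\phi-l\delta|,\ 1/k'\}.$$
Since $b^2<1/2$, the second relation in (6.6) gives (C2) for $k|\phi-l\delta|\le s_0$, with some $s_0>0$ independent of $q$. Elsewhere the first relation gives (C2) for large $q$, because $Z^2\le C/q^2$.

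*The root.* The $a_i$ are linear combinations of the polylogarithms of orders one to three at $ze^{\pm\mathrm iL}$. As $e^{\mathrm iL}\ne1$, the function $F$ is $C^1$ on $[0,1]$. The series in (6.4) may be differentiated termwise by Dirichlet's test. At $u=x$ this gives $a_1(1)=0$ and $a_2(1)=1/6$, so $F(1)=1/2$. Also $F(0)=0$ and
$$F'(0)=3K''(L)=\frac3L\Big(-\big(1-2L^{-2}\big)\sin L-\frac{2\cos L}L\Big)>0,$$
because $\sin L\le-\sqrt3/2$ and $\cos L\le1/2$.

Let $z_0$ be the smallest root in $(0,1)$ of
$$F(z)=\chi-b^2=\frac{\kappa(3-2\kappa)}2=\frac12-\frac{(1-2\kappa)(1-\kappa)}2 .$$
Since $F'(0)>0$, we have $z_0\le C\kappa$. Since $F$ is Lipschitz, we have $1-z_0\ge c'(1-2\kappa)$. Dividing gives $1/z_0-1\ge c(1/\kappa-2)$. ∎

### 6.4 Proof of Lemma 5.2

Here successive steps alternate in sign and are nearly parallel. Fix an integer $q\ge2$ with $L=2\pi q\ge L_0$. Put
$$j_0=2M^2,\qquad\delta=\pi/j_0,\qquad k=2qj_0,\qquad k'=k+2,\qquad\rho=-1,\qquad Z=0 .$$
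Limits are taken first as $M\to\infty$ and then as $\mu\to\infty$. Under $\nu$, the variable $\xi/\tau$ tends to a standard normal variable with all moments. Hence $K(jL)\to1$, $K'(jL)/\tau\to0$ and $K''(jL)/\tau^2\to-1$. All three are bounded by one, which proves the statement about $F$.

*The moving part.* Define
$$\psi(\phi)=\sum_jw_{k,j}\frac{\cos j(\phi+\delta/2)}{2\cos(j\delta/2)},$$
omitting the $2q$ odd multiples $j_*$ of $j_0$. Then, uniformly in $\phi$,
$$\psi(\phi)+\psi(\phi-\delta)=K_k(\phi)+O(1/k).\tag{6.7}$$
The function $\Psi(u)=\psi(u/\tau_k-\delta/2)$ is even. We claim that
$$\Psi(u)\to\tfrac12e^{-u^2/2}\quad\text{uniformly on }|u|\le\pi\tau_k/2\text{ and in }C^3[-1,1].\tag{6.8}$$

For the terms with $|j|\le j_0/2$, local convergence with all derivatives follows from the normal limit. Their coefficients have total variation $O(1/\tau_k)$. So their sum is $O(1/|u|)$ by summation by parts, and the convergence is uniform.

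For $|j|>j_0/2$ and large $M$, both $kw_{k,j}$ and $k^2$ times the difference of neighboring weights are $O(e^{-c\mu})$. The terms at distance at least $j_0/2$ from every $j_*$ thus contribute $O(e^{-c\mu})$. In a block $j=j_*+i$ with $0<|i|<j_0/2$, the denominator is $\pm2\sin(i\delta/2)$. Replacing $w_{k,j}$ by $w_{k,j_*}$ there costs $O(e^{-c\mu})$. After pairing $i$ with $-i$, the block is bounded by $w_{k,j_*}$ times a sum of the form
$$\Big|\sum_{0<i<j_0/2,\ i\text{ even}}\frac{\sin it}{\sin(i\delta/2)}\Big| .$$
This is $O(k)$ uniformly in $t$, because the partial sums of $\sum_i\sin(it)/i$ are uniformly bounded. The high frequencies therefore contribute $O(e^{-c\mu})$ in total. By Bernstein's inequality their first three derivatives in $u$ are $O(\mu^{3/2}e^{-c\mu})$. This proves (6.8).

*The periodic part.* Let $\epsilon=\tau_k\delta$, which is close to $\tau L$ and hence small. Use the variable $y=\phi/\delta$ and the polynomial $\wp(t)=(3t-t^3)/2$. Put
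$$P=c_1\wp(\cos\pi y)+\Gamma(y),\qquad\Gamma(y)=\Psi\big(\epsilon(y+\tfrac12)\big)+c_2\sin\pi y+c_3\cos\pi y .$$
Then $P\in\mathcal T_k$, and $1-\wp(\cos\pi y)\asymp\operatorname{dist}(y,2\mathbb Z)^4$. Choose $c_2$, $c_3$ and $c_1$ so that
$$\Gamma'(0)=0,\qquad\Gamma''(0)=-\kappa\epsilon^2,\qquad c_1+\Gamma(0)=1 .$$
By (6.8), $c_2$ and $c_3$ are $O(\epsilon^2)$, $c_1\to1/2$, and $P\ge-1/2-o(1)$. Also $\Psi$ is maximal at $0$, and $\Psi(u)\le\Psi(\epsilon/2)-c\epsilon^2$ for $\epsilon\le|u|\le\pi\tau_k/2$. On the period $|\phi+\delta/2|\le\pi/2$ we obtain three bounds.

- If $|y|\le c\kappa$, then $P\le1-\kappa\epsilon^2y^2/4$, because $\Gamma'''=O(\epsilon^2)$ there.
- If $\operatorname{dist}(y,2\mathbb Z)\ge\epsilon^{1/4}$, then $P\le1-c\epsilon+C\epsilon^2$.
- If $y$ is within $\epsilon^{1/4}$ of a nonzero even integer, then $|y+\frac12|\ge1$, and so $P\le1-c\epsilon^2+C\epsilon^{9/4}$.

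For a large fixed $\mu$ these cases cover the period. They give $1-P(\phi)^2\ge c_\mu\min\{1,k^2\phi^2\}$ with $c_\mu>0$ independent of $M$.

*Making the trajectory exact.* The function $P-\psi$ changes sign under a shift by $\delta$. So (6.7) yields, for $l<M$,
$$P-\sum_{j<l}(-1)^jK_k(\cdot-j\delta)=(-1)^lP(\cdot-l\delta)+O(1/M)$$
uniformly, with a remainder in $\mathcal T_k$. By Bernstein's inequality and Lemma 3.1, there is $\Pi\in\mathcal T_k$ with $\|\Pi\|_\infty=O(1/M)$ that cancels, for every $l<M$, the value and the first two derivatives of the $l$-th remainder at $l\delta$.

Take $P_0=P+\Pi$. Then (C1) holds with $\chi_M=\kappa$ and $b=0$, and
$$|P_l(\phi)-(-1)^lP(\phi-l\delta)|\le\frac CM\min\{1,k^3|\phi-l\delta|^3\}.$$
Hence (C2) holds for large $M$. Condition (C3) is immediate. ∎
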